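\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathrm{i}}

\title{Optimal rates for estimating the characteristic exponent\\ of a stable sequence with unknown dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The characteristic exponent $\alpha$ of a stable moving average is estimated from one record of length $n$, with the kernel unknown. For kernels that decay from their peak like $|j|^{-d}$, $d>1/\alpha$, in the mean of order $p>\alpha$, the minimax error is shown to be $n^{-\rho+o(1)}$, where $\rho=\min\{1/2,\ (d-1/p)/(2/\alpha-1/p)\}$. One estimate attains this rate for all $\alpha$, $d$ and $p$. Under a pointwise bound on the kernel the error $n^{-1/2}$ is attainable for every $d>1/\alpha$, however long the memory.
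\end{abstract}

\section{Introduction}

Stable laws are used to describe signals with heavy tails in physics, economics and engineering. Their principal parameter is the characteristic exponent $\alpha$, which determines the modulus $\exp(-\lambda|k|^\alpha)$ of the characteristic function up to scale.

For independent observations there are many estimates of $\alpha$ with error of order $n^{-1/2}$. They use the empirical characteristic function (Press, 1972), the likelihood (DuMouchel, 1973) or logarithmic moments (Zolotarev, 1986). Yanushkevichiene and Saenko (2013) bounded the quadratic deviation of Zolotarev's estimate and applied it to fluxes in a plasma. Their signal was dependent, and no model of the dependence was available. They therefore kept only the increments between successive extrema and assumed these to be independent. This raises the question of how accurately the dependent record itself determines $\alpha$.

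We recall what is known for a moving average $X_t=\int f(t-s)\,dL_s$ driven by a stable motion $L$, with $|f(s)|\leqslant C|s|^{-d}$ at infinity. The natural range is $\alpha d>1$. For $\alpha d>2$, averages of bounded functions of the record are asymptotically normal (Pipiras and Taqqu, 2003), and estimates with error $n^{-1/2}$ follow (Ljungdahl and Podolskij, 2022). For $\alpha d<2$ one meets stable limits and slower rates; see Surgailis (2002) and, for the Hill estimate, Scheffel, Oesting and Stupfler (2025). For increments of the linear fractional stable motion the error of the empirical characteristic function is then of order $n^{-1+1/(\alpha d)}$, and this exponent vanishes as $d\downarrow1/\alpha$ (Mazur, Otryakhin and Podolskij, 2020). Those authors restore the rate $n^{-1/2}$ by taking higher differences, which works because of the special form of their kernel.

Here only the size of the kernel is restricted. Let $0<\alpha<2$, and let $Q$ be a probability law on sequences $\theta=(\theta_j)_{j\in\mathbb Z}$, called \emph{pulses}. Take a Poisson process of points $(j,u,\theta)$, $j\in\mathbb Z$, $u>0$, with intensity $s\,u^{-1-\alpha}du\,Q(d\theta)$ for every $j$, and put
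\begin{equation}\label{eq:model}
X_t=\mu+\sum_{(j,u,\theta)}u\,\theta_{t-j},\qquad t\in\mathbb Z,
\end{equation}
with the usual compensation of small terms. These are the stable mixed moving averages (Surgailis et al., 1993), with arbitrary skewness and location. Section~\ref{sec:appl} writes ordinary moving averages in this form. We assume that $K^{-1}\leqslant s\leqslant K$ and that, $Q$-almost surely,
\begin{equation}\label{eq:class}
|\theta_0|=1,\qquad \Big(\sum_{|j|\geqslant r}|\theta_j|^p\Big)^{1/p}\leqslant Kr^{1/p-d},\quad r\geqslant1 .
\end{equation}
For $p=\infty$ this means $|\theta_j|\leqslant K|j|^{-d}$. A finite $p$ allows irregular echoes. We call $\theta_0$ the \emph{peak}.

Let $\cS=\cS(\cA,d,p,K)$ be the class of all such sequences with $\alpha$ in a compact interval $\cA\subset(0,2)$. The class is \emph{admissible} if $K\geqslant3$ and $1/d<\alpha<p$ on $\cA$. Put
\[
\rho=\rho(\alpha,d,p)=\min\Big\{\frac12,\ \frac{d-1/p}{2/\alpha-1/p}\Big\}.
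\]
All estimates below are functions of $n$ consecutive observations.

\begin{thm}\label{thm:main}
\textup{(i)} There is one sequence of estimates $\alpha_n^*$ such that, for every admissible class and every $\varepsilon>0$,
\[
\sup_{X\in\cS}\Prob\big(|\alpha_n^*-\alpha|>n^{-\rho+\varepsilon}\big)\to0 .
\]

\textup{(ii)} If $d>1/\alpha+1/(2p)$ on $\cA$, then the estimate \eqref{eq:est}, with suitable fixed parameters, satisfies $\hat\alpha-\alpha=O_P(n^{-1/2})$ uniformly over $\cS$. This includes every admissible class with $p=\infty$.

\textup{(iii)} For every admissible class and every interior point $\alpha$ of $\cA$ there is $c>0$ with the following property. For all large $n$ the class contains two sequences, with exponents $\alpha$ and $\alpha+O(n^{-\rho})$, such that any estimate has an error of at least $cn^{-\rho}$ with probability at least $c$ for one of them.
\end{thm}

Thus the rate $n^{-1/2}$ ends at $d=1/\alpha+1/(2p)$, and not at the long memory boundary $d=2/\alpha$. To our knowledge, neither this rate for an unknown kernel with $\alpha d<2$ nor the slower minimax rate has been obtained before.

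\section{Algorithm for estimating the exponent from a dependent sample}

The record is passed through a long random filter, and the logarithm of the empirical characteristic function of the output is averaged over two different laws of the filter. The algorithm has three parameters: a number $\gamma>0$, a positive integer $q$ divisible by $4$, and a block length $\ell$.

Number the sample $X_0,\dots,X_{n-1}$, and call $\{J\ell,\dots,(J+1)\ell-1\}$ block $J$. Put $m=\lfloor n/(3\ell)\rfloor$, $T=\{m,\dots,2m-1\}$ and $\lambda_J=(1+|J|)^{-\gamma}$. For vectors $x$ indexed by $-m\ell\leqslant i<(m+1)\ell$ write
\[
\|x\|^2=\sum_i\lambda_{\lfloor i/\ell\rfloor}^2|x_i|^2,\qquad |x|^q=\sum_{0\leqslant i<\ell}|x_i|^q .
\]
For a level $M>0$ form the windows $\mathbf X_t=(X_{t\ell+i}/M)_i$, $t\in T$.

Let $\mathrm{He}_q$ be the monic Hermite polynomial. Fix $h>0$ so small that $1+h\,\mathrm{He}_q(y)\geqslant0$ and $1+hy^q\leqslant e^{y^2/8}$ for all real $y$. The filter is $\xi_i=\lambda_{\lfloor i/\ell\rfloor}\zeta_i$ with independent $\zeta_i$. Under the law $\Pi_0$ all $\zeta_i$ are standard normal. Under $\Pi_1$ the normal density of each $\zeta_i$ in block $0$ is multiplied by $1+h\,\mathrm{He}_q$. Put $\Pi=\Pi_1-\Pi_0$ and
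\[
\hat\varphi(\xi)=\frac1m\sum_{t\in T}e^{\ii\langle\xi,\mathbf X_t\rangle},\qquad
\hat\Lambda(M)=\int\log\max\{|\hat\varphi(\xi)|,1/m\}\,\Pi(d\xi).
\]
The estimate is
\begin{equation}\label{eq:est}
\hat\alpha=\log_2\frac{\hat\Lambda(\ell^\gamma)}{\hat\Lambda(2\ell^\gamma)},
\end{equation}
projected onto $[0,2]$, and equal to $1$ if undefined.

Below $\|\cdot\|_k$ is the norm of $L^k(\Pi_0+\Pi_1)$, or of its product with itself for functions of two filters.

\begin{prop}\label{prop:H}
The measure $\Pi$ is symmetric and has total mass zero. Its Fourier transform is
\[
H(x)=e^{-\|x\|^2/2}\Big(\prod_{0\leqslant i<\ell}(1+hx_i^q)-1\Big)\geqslant0 .
\]
The entire extension of $H$ satisfies
\begin{equation}\label{eq:H}
|H(x+\ii y)|\leqslant\min\{2,h|x+\ii y|^q\}\exp\big(-\tfrac38\|x\|^2+\|y\|^2\big).
\end{equation}
Moreover, $\int e^{\langle\xi,x\rangle}d\Pi_a\leqslant e^{\|x\|^2}$ for $a=0,1$, and hence $\|e^{\ii\langle\xi,x\rangle}-1\|_k\leqslant C_k\min\{1,\|x\|\}$.
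\end{prop}
\begin{proof}
The modified normal law has characteristic function $(1+hx^q)e^{-x^2/2}$. Now use the choice of $h$ and the inequality $|\prod(1+z_i)-1|\leqslant\sum|z_i|\prod(1+|z_i|)$.
\end{proof}

The logarithm makes the contributions of different pulses additive, so $\hat\Lambda$ estimates the integral of $H$ against the L\'evy measure. A large pulse disturbs many observations, but it adds little to this integral. Near its peak the Gaussian factor in $H$ is small, and far from the peak the $q$-th powers are small.

The ratio at two levels goes back to Press (1972). Functionals of a L\'evy measure were estimated from the empirical characteristic function of independent data by Nickl and Rei\ss{} (2012). Damping the neighbourhood of large observations resembles the self-weighting of Ling (2005).

\section{Evaluation of the deviation of the estimate $\hat\alpha$}

Fix an admissible class with $p<\infty$. Let $q\geqslant p$, let $1/\alpha<\gamma<d$ on $\cA$, and let $M\geqslant\ell^\gamma$. Constants depend only on the class, on $\gamma,q,h$ and on the orders of the moments considered. The symbols $O_P,o_P$ refer to $m\to\infty$ and are uniform in $X$ and $\ell$. Fix $\kappa\in(0,1/2]$ with $2\kappa\leqslant\alpha\gamma-1$ on $\cA$, and put
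\[
\Delta=m^{-1/2}+\ell^{1-pd}m^{-p(d-\gamma)} .
\]
We shall show, through five lemmas, that the error of $\hat\Lambda$ is $O_P(\Delta)$.

Relabel the Poisson points as $z=(j,u,\theta)$, where now $j$ is the block containing the peak, $\theta$ is shifted to have its peak at the corresponding place of block $0$, and $u$ is the amplitude divided by $M$. The intensity $\nu$ is the product of counting measure, the measure $s\ell M^{-\alpha}u^{-1-\alpha}du$, and a probability law for $\theta$. Note that $s\ell M^{-\alpha}\leqslant K$. The point contributes
\[
x_t(z)=u\,(\theta_{J\ell+i})_i,\qquad J=t-j,
\]
to $\mathbf X_t$. We call $J$ its \emph{lag} at $t$.

Let $g_J$ and $b_J$ be the $\ell^p$ and $\ell^2$ norms of block $J$ of $\theta$. H\"older's inequality on dyadic intervals shows that a pulse satisfying \eqref{eq:class} has $\sum_{|j|\geqslant r}|\theta_j|^\alpha\leqslant Cr^{1-\alpha d}$. Consequently
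\begin{equation}\label{eq:blocks}
\sum_J(g_J^p+b_J^\alpha)\leqslant C,\qquad
\sum_{|J|\geqslant r}g_J^p\leqslant C(\ell r)^{1-pd},\qquad
\sum_{|J|\geqslant r}b_J^\alpha\leqslant Cr^{1-\alpha d}\quad(r\geqslant2).
\end{equation}
Define the following functions of $\theta$:
\begin{align*}
\omega_J^p&=(\ell m)^{pd-1}\sum_{|I|\geqslant m}e^{-|I-J|/m}g_I^p, & v_J&=\lambda_J+m^{-\gamma}\omega_J,\\
N_J&=v_J+\Big(\sum_{|I|\leqslant m}\lambda_I^2b_{J+I}^2\Big)^{1/2}, & \eta_J&=v_J^{-1}\max_{|I|\leqslant\min\{m,|J|/2\}}\lambda_Ig_{J+I},
\end{align*}
and $e_J=\eta_J^pv_J^{\alpha/2}$. Then $\|x_t(z)\|\leqslant uN_J$ and $|x_t(z)|\leqslant uv_J\eta_J$. Let $\cJ_k=[km,(k+1)m)\cap\mathbb Z$.

\begin{lemma}\label{lem:weights}
Uniformly in $\theta$,

\textup{(a)} $v_J\leqslant C\lambda_J$ for $|J|\leqslant m$, and $\sum_k\max\{v_J^\alpha:J\in\cJ_k,\ |J|>m\}\leqslant Cm^{-\alpha\gamma}$;

\textup{(b)} $\sum_{|J|\geqslant r}N_J^\alpha\leqslant C(1+r)^{-2\kappa}$ for $0\leqslant r\leqslant m$;

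\textup{(c)} $\sum_k\big(\sum_{J\in\cJ_k}e_J\big)^2\leqslant Cm\Delta^2$ and $\sum_{|J|>m}\eta_J^pv_J^\alpha\leqslant C\Delta$.
\end{lemma}
\begin{proof}
Put $G_k=(\ell m)^{pd-1}\sum_{I\in\cJ_k,|I|\geqslant m}g_I^p$. By \eqref{eq:blocks} and H\"older's inequality, $\sum_{r\leqslant|k|<2r}G_k^{\alpha/p}\leqslant Cr^{1-\alpha d}$. Since $\max_{\cJ_k}\omega^p\leqslant C\sum_{k'}e^{-|k-k'|}G_{k'}$ and $\alpha/p<1$, we get
\begin{equation}\label{eq:omega}
\sum_k\max_{\cJ_k}\omega^\alpha\leqslant C .
\end{equation}
This gives (a). For (b), use $N_J^\alpha\leqslant Cv_J^\alpha+C\sum_I\lambda_I^\alpha b_{J+I}^\alpha$ and note that one of $|I|$, $|J+I|$ is at least $|J|/2$.

For (c) we have
\[
e_J\leqslant v_J^{\alpha/2-p}\sum_{|I|\leqslant\min\{m,|J|/2\}}\lambda_I^pg_{J+I}^p,\qquad\sum_I\lambda_I^p<\infty .
\]
The terms with $|J|<4$ are bounded. For $4\leqslant r\leqslant2m$ the inequality $v_J\geqslant\lambda_J$ gives
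\[
\sum_{r\leqslant|J|<2r}e_J\leqslant C(\ell r)^{1-pd}r^{\gamma(p-\alpha/2)}\leqslant C\sqrt m\,\Delta\,r^{-\kappa}.
\]
Summing over dyadic $r$ settles $-2\leqslant k\leqslant1$. For the other $k$ we have $|J+I|\geqslant m$ throughout. Put $\omega=\min_{\cJ_k}\omega_J$. Then $\sum_{J\in\cJ_k}g_{J+I}^p\leqslant C(\ell m)^{1-pd}\omega^p$ and $v_J\geqslant m^{-\gamma}\omega$, so that $\sum_{J\in\cJ_k}e_J\leqslant C\sqrt m\,\Delta\,\omega^{\alpha/2}$. The first inequality of (c) follows from \eqref{eq:omega}. The second follows from the first, from (a) and from the Cauchy--Schwarz inequality.
\end{proof}

Put
\[
w_t(z)=\min\{1,uN_J\},\qquad \tilde w_t(z)=\eta_J^p\min\{1,uv_J\}^{\min\{p,1\}} .
\]
As functions of $u$, these have norms at most $CN_J^{\alpha/2}$ and $Ce_J$ in $L^2(u^{-1-\alpha}du)$. Lemma~\ref{lem:weights}(b) and the Cauchy--Schwarz inequality therefore give, for $0\leqslant r\leqslant m$ and $|\tau|\leqslant m$,
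\begin{equation}\label{eq:w}
\int_{|t-j|\geqslant r}w_t^2\,d\nu\leqslant C(1+r)^{-2\kappa},\qquad
\int w_tw_{t+\tau}\,d\nu\leqslant C(1+|\tau|)^{-\kappa}.
\end{equation}

Call a point \emph{discarded} at $t$ if $|J|>m$ and $uv_J>1$, and \emph{kept} otherwise. Let $\varphi$ be the characteristic function of $\mathbf X_t$ minus the contributions of the discarded points. It does not depend on $t$. Put $\psi=-\log|\varphi|$.

\begin{lemma}\label{lem:centre}
With probability $1-O(m^{1-\alpha\gamma})$ no point is discarded at any $t\in T$. Also
\[
-\int\psi\,d\Pi=\ell M^{-\alpha}\Lambda+O(\Delta),
\]
where $\Lambda\geqslant c>0$ does not depend on $M$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:weights}(a), the points discarded at some $t\in T$ form a set of measure at most $Cm\cdot m^{-\alpha\gamma}$.

Since $\psi=\int_{\rm kept}(1-\cos\langle\xi,x_t\rangle)\,d\nu$, we have $-\int\psi\,d\Pi=\int_{\rm kept}H(x_t)\,d\nu$. All points with $|J|\leqslant m$ are kept, so their contribution has the form $\ell M^{-\alpha}\Lambda$. The points with $J=0$ and $1\leqslant u\leqslant2$ show that $\Lambda\geqslant c$. For the remaining points, \eqref{eq:H} gives $H(x_t)\leqslant C(uv_J\eta_J)^p$. Integrating over $u\leqslant1/v_J$ gives $C\eta_J^pv_J^\alpha$, and Lemma~\ref{lem:weights}(c) applies.
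\end{proof}

From now on the discarded contributions are removed from $\mathbf X_t$. The next lemma shows that $H$ also suppresses sums of several pulses, unless two large peaks can cancel.

Consider a list $(t_l,z_l)$, $1\leqslant l\leqslant r$, with $z_l$ kept at $t_l$; repetitions are allowed. Write $x_l,J_l,u_l,v_l,\eta_l,w_l,\tilde w_l$ for the corresponding quantities, and put
\[
D=\int\prod_{l=1}^r\big(e^{\ii\langle\xi,x_l\rangle}-1\big)\,\Pi(d\xi).
\]
Two entries $l\neq l'$ \emph{collide} if $|J_l-J_{l'}|\leqslant L$ and $\min\{u_l,u_{l'}\}\lambda_{J_l}\geqslant1/L$. Here $L$ is a large constant depending on $r$.

\begin{lemma}\label{lem:diff}
Always $|D|\leqslant C\prod_lw_l$. If no two entries collide, then
\[
|D|\leqslant C\sum_l\tilde w_l\prod_{l'\neq l}w_{l'} .
\]
\end{lemma}
\begin{proof}
The first bound follows from Proposition~\ref{prop:H} and H\"older's inequality.

Call $l$ small if $w_l<1$, and large otherwise. For small $l$ replace $x_l$ by $\zeta_lx_l$, with complex $|\zeta_l|\leqslant1/w_l$. The resulting entire function $D(\zeta)$ vanishes when any $\zeta_l=0$. The maximum principle for $D(\zeta)/\prod\zeta_l$ gives
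\[
|D|\leqslant\prod_lw_l\cdot\sup|D(\zeta)| .
\]
Now $D(\zeta)$ is a signed sum of $2^r$ values $H(y+y')$. Here $y$ is the sum of $x_l$ over a set $F$ of large entries, and $y'$ is a sum of some of the $\zeta_lx_l$, so that $\|y'\|\leqslant r$. Put
\[
a_l=u_lv_l,\quad a=\max\{1,\max_Fa_l\},\quad \pi_l=\eta_l\min\{1,a_l\}/w_l,\quad\pi=\max_l\pi_l .
\]
We have $|\zeta_lx_l|\leqslant\pi_l$ for small $l$, and $|x_l|\leqslant a_l\eta_l\leqslant a\pi_l$ for $l\in F$. By \eqref{eq:H},
\[
|H(y+y')|\leqslant C\min\{1,(a\pi)^qe^{-\|y\|^2/4}\}.
\]

We claim that this is at most $C\min\{1,\pi\}^q$. Only the case $a>1$, $\pi\leqslant1/L$ needs proof. Let $l\in F$ have $a_l=a$. Since the point is kept, $|J_l|\leqslant m$, and its peak lies in block $I=-J_l$ of the window. The weighted size of the peak is $\lambda_Iu_l\geqslant a/C$. Another entry $l'\in F$, with block norms $g'$, changes this weighted coordinate by at most $\lambda_Iu_{l'}g'_{J_{l'}-J_l}$. There are three cases.
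\begin{itemize}
\item If $|J_l-J_{l'}|\leqslant L$, the absence of a collision gives $\lambda_Iu_{l'}<1/L$, and the change is at most $C/L$.
\item If $|I|\leqslant|J_{l'}|/2$, the change is at most $a_{l'}\eta_{l'}\leqslant a/L$.
\item Otherwise $\lambda_I\leqslant C\lambda_{J_{l'}}$, and by \eqref{eq:blocks} the change is at most $CaL^{1/p-d}$.
\end{itemize}
For large $L$ it follows that $\|y\|\geqslant a/(2C)$, which proves the claim.

Finally, $w_l\min\{1,\pi_l\}^q\leqslant w_l\pi_l^p\leqslant\tilde w_l$, because $\min\{1,a_l\}\leqslant w_l\leqslant1$.
\end{proof}

For a set $U$ of points kept at $t$, let $Y$ be the part of $\mathbf X_t$ generated by $U$, and put
\[
\cE_t^U(\xi)=e^{\ii\langle\xi,Y\rangle}\big/\E e^{\ii\langle\xi,Y\rangle}.
\]
This does not depend on the centring of $Y$. The exponential formula for Poisson integrals gives
\begin{equation}\label{eq:product}
\E\prod_i\cE_{t_i}^{U_i}(\xi^i)=\exp\sum_{|S|\geqslant2}\Gamma_S,\qquad
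\Gamma_S=\int\prod_{i\in S}\big(e^{\ii\langle\xi^i,x_{t_i}\rangle}-1\big)1_{U_i}\,d\nu .
\end{equation}
We have $|\Gamma_S|\leqslant C\sum_i\Psi(\xi^i)$ and $\psi\leqslant\Psi$, where $\Psi=\int|e^{\ii\langle\xi,x_t\rangle}-1|^2d\nu$. After integration over $u$, $\Psi$ is an integral of $|\langle\xi,x\rangle|^\alpha$ over vectors with $\|x\|\leqslant1$, against a measure of mass at most $C\sup_\theta\sum N_J^\alpha\leqslant C$. Since $\alpha<2$, Jensen's inequality and Proposition~\ref{prop:H} give
\begin{equation}\label{eq:Psi}
\|e^\Psi\|_k\leqslant C_k\quad\text{for every }k .
\end{equation}
By Minkowski's inequality, for any two different $i,i'\in S$,
\begin{equation}\label{eq:Gamma}
\|\Gamma_S\|_k\leqslant C_k\int_{U_i\cap U_{i'}}w_{t_i}w_{t_{i'}}\,d\nu .
\end{equation}

\begin{lemma}\label{lem:moment}
Let $t_1,\dots,t_{2r}$ be independent and uniform on $T$, and let $U_i$ be sets of points kept at $t_i$. Let $\xi^i=\xi$ for $i\leqslant r$ and $\xi^i=\xi'$ for $i>r$. For any subsets $S_1,\dots,S_k$ of $\{1,\dots,2r\}$, each with at least two elements,
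\[
\E\Big|\iint\Gamma_{S_1}\cdots\Gamma_{S_k}\,\Pi(d\xi)\Pi(d\xi')\Big|\leqslant C\Delta^2 .
\]
\end{lemma}
\begin{proof}
By Fubini's theorem the double integral equals $\int DD'\,\nu(dz_1)\cdots\nu(dz_k)$. Here $D$ is formed from the entries $(t_i,z_l)$ with $i\in S_l$, $i\leqslant r$, and $D'$ from those with $i>r$. An empty list gives zero. Apply Lemma~\ref{lem:diff} to both lists. In each resulting term we single out one or two points. Every other point carries at least two factors $w$, and its integral is bounded by \eqref{eq:w}. Superfluous factors $w\leqslant1$ are dropped.

\emph{No collision.} There is one factor $\tilde w_{t_i}(z_l)$ with $i\leqslant r$ and one factor $\tilde w_{t_{i'}}(z_{l'})$ with $i'>r$. If $l=l'$, the contribution is at most
\[
\frac Cm\sup_\theta\sum_J\sum_{|\tau|<m}e_Je_{J+\tau}\leqslant C\Delta^2
\]
by Lemma~\ref{lem:weights}(c). If $l\neq l'$, choose $a\in S_l\setminus\{i\}$ and $a'\in S_{l'}\setminus\{i'\}$, and put $G(\tau)=\int\tilde w_tw_{t+\tau}\,d\nu$. The contribution is at most
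\[
C\,\E\,G(t_a-t_i)G(t_{a'}-t_{i'})\leqslant\frac Cm\sum_{|\tau|<m}G(\tau)^2
\leqslant\frac Cm\sup_\theta\Big[\sum_Je_J\Big(\sum_{|\tau|<m}N_{J+\tau}^\alpha\Big)^{1/2}\Big]^2 .
\]
Split the sum over $J$ into the intervals $\cJ_\cdot$. The inner sum involves at most three neighbouring intervals. The Cauchy--Schwarz inequality and Lemma~\ref{lem:weights}(b),(c) give the bound $C\Delta^2$.

\emph{A collision of $(t_i,z_l)$ and $(t_{i'},z_{l'})$.} Use the first bound of Lemma~\ref{lem:diff} for both lists. If $l=l'$, then $i\neq i'$ and $|t_i-t_{i'}|\leqslant L$, which has probability at most $C/m$. If $l\neq l'$, choose $a,a'$ as above and fix the lags $J=t_i-j_l$ and $J'=t_{i'}-j_{l'}$, with $|J-J'|\leqslant L$. Put
\[
F_J(\tau)=\E_\theta\int_{u\lambda_J\geqslant1/L}\min\{1,uN_\tau\}\,u^{-1-\alpha}du ,
\]
so that $F_J(\tau)^2\leqslant C\lambda_J^\alpha\,\E_\theta N_\tau^\alpha$. The two points contribute at most
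\[
C\,\E\,F_J(J+t_a-t_i)F_J(J'+t_{a'}-t_{i'})\leqslant\frac Cm\sum_\tau F_J(\tau)^2\leqslant\frac Cm\lambda_J^\alpha .
\]
The sum over $J,J'$ is at most $C/m\leqslant C\Delta^2$.
\end{proof}

Put $R=m^{\kappa/2}$. Divide the points kept at $t$ into \emph{local} ones, with $|J|\leqslant R$, and \emph{remote} ones. Then $\hat\varphi/\varphi=1+A+B$, where
\[
A=\frac1m\sum_{t\in T}(\cE_t^{\rm loc}-1)\cE_t^{\rm rem},\qquad B=\frac1m\sum_{t\in T}(\cE_t^{\rm rem}-1).
\]

\begin{lemma}\label{lem:AB}
For all fixed integers $k,r\geqslant1$,

\textup{(a)} $\E\|A\|_2^2\leqslant CR/m$, \ $\E\|B\|_2^2\leqslant Cm^{-\kappa}$, \ $\E\|B\|_k\leqslant CR^{-\kappa}$;

\textup{(b)} $\int(1+A+B)\,d\Pi=O_P(\Delta)$ and $\int(1+B)^r\,d\Pi=O_P(\Delta)$.
\end{lemma}
\begin{proof}
(a) Consider the covariance of the summands of $A$ at $t$ and $t+\tau$. By \eqref{eq:Psi} its integral over $\xi$ is bounded. For $|\tau|>2R$ the two local sets are disjoint, and by \eqref{eq:product} the covariance equals
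\[
e^{\Gamma_{\rm rem,rem}}\big(e^{\Gamma_{\rm loc,rem}}-1\big)\big(e^{\Gamma_{\rm rem,loc}}-1\big),
\]
where the subscripts name the sets used at the two times. By \eqref{eq:Gamma},
\[
\|\Gamma_{\rm loc,rem}\|_4^2\leqslant C\Big(\E_\theta\sum_{|J|\leqslant R}(N_JN_{J+\tau})^{\alpha/2}\Big)^2\leqslant C\,\E_\theta\sum_{|J|\leqslant R}N_{J+\tau}^\alpha .
\]
The sum over $\tau$ is at most $CR$, and the same holds for $\Gamma_{\rm rem,loc}$. With \eqref{eq:Psi} this gives the first bound. The covariances for $B$ are $e^{\Gamma_{\rm rem,rem}}-1$, so the second bound follows from \eqref{eq:w}, \eqref{eq:Psi} and \eqref{eq:Gamma}.

Let $Y$ be the remote part of $\mathbf X_t$, and $Y'$ an independent copy. Then $|\cE_t^{\rm rem}-1|\leqslant e^\Psi\,\E(|e^{\ii\langle\xi,Y-Y'\rangle}-1|\mid Y)$. Hence $\E\|B\|_k\leqslant C\,\E\min\{1,\|Y-Y'\|\}$. The third bound follows from
\[
\E\big(1-e^{-\|Y-Y'\|^2/2}\big)=\int\big(1-|\E e^{\ii\langle\xi,Y\rangle}|^2\big)\,d\Pi_0\leqslant C\int_{\rm rem}w_t^2\,d\nu\leqslant CR^{-2\kappa}.
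\]

(b) The integrals are real, because $\Pi$ is symmetric. In the notation of Lemma~\ref{lem:moment}, with $U_i$ the remote sets,
\[
\E\Big(\int(1+B)^rd\Pi\Big)^2=\E\iint\exp\Big(\sum_S\Gamma_S\Big)\,\Pi(d\xi)\Pi(d\xi').
\]
Expand the exponential to a fixed order $k_0-1$. Every term is $O(\Delta^2)$ by that lemma. By \eqref{eq:w}, \eqref{eq:Psi} and \eqref{eq:Gamma} the remainder is $O(R^{-2\kappa k_0})$, which is $O(1/m)$ for large $k_0$.

For $1+A+B$ take $r=1$ and let $U_i$ consist of all kept points. The remainder is now at most $C\,\E(1+|t_1-t_2|)^{-\kappa k_0}$, which is again $O(1/m)$.
\end{proof}

\begin{prop}\label{prop:error}
Under the assumptions of this section,
\[
\hat\alpha-\alpha=O_P\Big(\ell^{\alpha\gamma-1}\big(m^{-1/2}+\ell^{1-pd}m^{-p(d-\gamma)}\big)\Big).
\]
\end{prop}
\begin{proof}
Choose $k$ with $k\kappa^2\geqslant2$, and let $P$ be the Taylor polynomial of $\log(1+x)$ of degree $k-1$. Then
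\begin{multline*}
\big|\log\max\{|\hat\varphi|,1/m\}+\psi-\operatorname{Re}(A+P(B))\big|\\
\leqslant C|A||B|+C(|A|^2+|B|^k)\log m+C\psi\,1_{\{\psi>\log(m/2)\}} .
\end{multline*}
Indeed, if $|A|,|B|\leqslant1/4$ and $\psi\leqslant\log(m/2)$, then $|\hat\varphi|\geqslant1/m$ and this is Taylor's formula. In the other cases it suffices to bound the left side by $\log m+\psi+C(1+|A|^2+|B|^k)$.

By Lemma~\ref{lem:AB}(a) and \eqref{eq:Psi}, the integral of the right side against $\Pi_0+\Pi_1$ is $o_P(m^{-1/2})$; in particular $\|B\|_k^k=O_P(R^{-k\kappa})=O_P(1/m)$. The function $A+P(B)$ is the sum of $1+A+B$ and a polynomial in $1+B$, and constants have $\Pi$-integral zero. Lemmas~\ref{lem:centre} and~\ref{lem:AB}(b) therefore give
\[
\hat\Lambda(M)=\ell M^{-\alpha}\Lambda+O_P(\Delta).
\]
It remains to take $M=\ell^\gamma$ and $M=2\ell^\gamma$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(i) and (ii).}
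By H\"older's inequality on dyadic intervals, decreasing $p$ or $d$ within the admissible range enlarges the class, after a change of $K$. We may therefore assume $p<\infty$. For (ii), apply Proposition~\ref{prop:error} with $\ell=1$, $q\geqslant p$ and $1/\min\cA<\gamma\leqslant d-1/(2p)$.

For (i), first fix $\varepsilon$ and finitely many admissible classes. Take $q$ larger than all their $p$, and a small $\delta>0$ with $1/\delta$ an integer. Let $\check\varphi$ be the ordinary empirical characteristic function of the sample, and put
\[
\check\alpha=\log_2\big(\log|\check\varphi(2)|\big/\log|\check\varphi(1)|\big).
\]
The scale of $X_0$ is bounded above and below. As in \eqref{eq:product}, the summands of $\check\varphi(1)$ and $\check\varphi(2)$ have covariances at most $C\sup_\theta\sum_j|\theta_j\theta_{j+\tau}|^{\alpha/2}$, which tends to zero uniformly. So $\check\alpha$ is uniformly consistent.

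Let $\gamma$ be the least multiple of $\delta$ exceeding $1/\check\alpha+\delta$. With probability tending to one, $\delta/2\leqslant\gamma-1/\alpha\leqslant3\delta$, and $\gamma<d$ if $\delta$ is small. There are finitely many such $\gamma$, so Proposition~\ref{prop:error} applies by a union bound.

Let $\hat\alpha_i$ be the estimate with $\ell=\lfloor n^{1-i\delta}\rfloor$, $1\leqslant i\leqslant1/\delta$, so that $m\asymp n^{i\delta}$. If $i\delta\leqslant2\rho$, then $m^{p/\alpha-1/2}\leqslant Cn^{pd-1}$, and hence
\[
\ell^{1-pd}m^{-p(d-\gamma)}\leqslant Cn^{1-pd}m^{p\gamma-1}\leqslant Cm^{-1/2}n^{3q\delta}.
\]
Also $\ell^{\alpha\gamma-1}\leqslant n^{6\delta}$. Thus, with probability tending to one,
\[
|\hat\alpha_i-\alpha|\leqslant r_i:=n^{-i\delta/2+(3q+7)\delta}\quad\text{for all }i\leqslant2\rho/\delta .
\]
Following Lepski (1990), take the largest $i$ for which the intervals $[\hat\alpha_j-r_j,\hat\alpha_j+r_j]$, $j\leqslant i$, intersect, and use the midpoint of the intersection. Its error is at most $2n^{-\rho+(3q+8)\delta}$, which is less than $n^{-\rho+\varepsilon}$ for small $\delta$ and large $n$.

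Finally, enumerate the admissible classes with rational parameters. Construct the $k$-th estimate for the first $k$ classes with $\varepsilon=1/k$. Choose $n_k\uparrow\infty$ so that its probability of failure is at most $1/k$ for $n\geqslant n_k$, and use it for $n_k\leqslant n<n_{k+1}$. Every admissible class lies in a rational one whose function $\rho$ is arbitrarily close to its own. This proves (i).\qed

\section{Lower bound for the deviation of an arbitrary estimate}

Increasing the exponent adds small pulses. We construct a law $Q$ for which the sum of these additional pulses has the same distribution as the echo of one large pulse lying before the record. The additional pulses have echoes of their own, so $Q$ is found as a fixed point.

Suppose $\rho<1/2$, so that $p<\infty$. Put
\[
\delta=c_1n^{-\rho},\qquad M^\alpha=C_1n\delta^2,
\]
where first $C_1$ will be taken large and then $c_1$ small. Other constants do not depend on these two. We have $M\to\infty$, $M=o(n^{1/\alpha})$ and $\delta\log n\to0$.

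We now allow amplitudes of both signs, which amounts to giving $\theta$ a random sign. On $\mathbb R\setminus\{0\}$ define
\[
\mu_0(du)=|u|^{-1-\alpha}du,\qquad\mu_1=(M/|u|)^\delta\mu_0,\qquad
\pi_{y,a}=1_{\{|u|<aM\}}\big(y_1\delta\mu_0+y_2(\mu_1-\mu_0)\big).
\]
For $y\in[0,4]^2$ the measure $\pi_{y,1}$ is nonnegative. A change of variables shows that its image under $u\mapsto au$ is $\pi_{T_ay,a}$, where
\[
T_ay=a^\alpha\big(y_1+y_2(a^\delta-1)/\delta,\ a^\delta y_2\big).
\]
As $a\to1$, $T_a$ tends to the identity uniformly in $0<\delta\leqslant1$. Fix $a_0\in(1,2)$ such that $T_a[0,4]^2\supset[1,3]^2$ for $1\leqslant a\leqslant a_0$.

Let $\mathcal K$ be the compact set of pulses with $\theta_0=1$ that vanish outside $\{0\}\cup(n,3n]$ and satisfy $\sum_{j>0}|\theta_j|^p\leqslant(3n)^{1-pd}$. They all satisfy \eqref{eq:class}. For a law $Q$ on $\mathcal K$ and a symmetric L\'evy measure $\pi$, let $V[\pi,Q]$ be the symmetric sequence \eqref{eq:model} with amplitude intensity $\pi$.

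Define a new law $\Phi(Q)$ on $\mathcal K$ as follows. Draw $y$ uniformly from $[0,4]^2$, and form the pulse with
\[
\theta_0=1,\qquad\theta_j=n^{-1/\alpha}V_j[\pi_{y,1},Q],\quad n<j\leqslant3n .
\]
If it is not in $\mathcal K$, shrink the coordinates $j>0$ by a common factor until it is.

\begin{lemma}\label{lem:fixed}
There is a law $Q$ with $\Phi(Q)=Q$. If $c_1$ is small and $n$ is large, then for every $y$ the probability of shrinking is at most $1/8$.
\end{lemma}
\begin{proof}
Given $y$, the characteristic function of $(V_j)_{n<j\leqslant3n}$ at any argument has the form $\exp(-\int F\,dQ)$ with $F$ continuous on $\mathcal K$. Shrinking is a continuous map. Thus $\Phi$ is weakly continuous on the compact convex set of laws on $\mathcal K$, and the Schauder--Tychonoff theorem gives a fixed point.

For $k\in\{2,p\}$, direct integration gives $\int|u|^kd\pi_{y,1}\leqslant C\delta M^{k-\alpha}$. The $\ell^2$ and $\ell^p$ norms are bounded on $\mathcal K$, uniformly in $n$. A symmetric Poisson integral of a function $f$ has $p$-th absolute moment at most $C\int|f|^p$ if $p\leqslant2$, and at most $C\int|f|^p+C(\int f^2)^{p/2}$ if $p>2$ (Rosenthal's inequality). Since $\delta M^{-\alpha}\leqslant1$, we obtain $\E|V_j|^p\leqslant C\delta M^{p-\alpha}$. Using $\rho(2p/\alpha-1)=pd-1$, we find
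\[
\E\sum_{n<j\leqslant3n}|n^{-1/\alpha}V_j|^p\leqslant C\,C_1^{p/\alpha-1}c_1^{2p/\alpha-1}n^{1-pd}.
\]
Markov's inequality completes the proof.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(iii).}
If $\rho=1/2$, use independent symmetric stable observations. Their Fisher information is locally bounded (DuMouchel, 1973), so the samples with exponents $\alpha$ and $\alpha+cn^{-1/2}$ are at total variation distance at most $1/2$ for small $c$.

Let $\rho<1/2$, and take $Q$ from Lemma~\ref{lem:fixed}. For $i=0,1$ and large $n$, the sequence $V[\mu_i,Q]$ belongs to $\cS$ and has exponent $\alpha+i\delta$. Let $P_i$ be its law at the times $1,\dots,n$. Consider the set of points
\[
U=\{(j,u,\theta):\ -2n\leqslant j\leqslant-n,\ \ 1\leqslant n^{-1/\alpha}u\leqslant a_0\}.
\]
Let $R_i(a,y)$ be the law of the sample generated by the amplitude intensity $\mu_i+\pi_{y,a}$ and the pulse law $Q$, with the points of $U$ deleted. For large $n$ the measure $\pi_{y,a}$ does not charge the amplitudes in $U$.

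Under either hypothesis, $U$ contains exactly one point with probability bounded below. Given this event, $a=n^{-1/\alpha}u$ has a density bounded below on $[1,a_0]$. Generate the pulse of this point as in the definition of $\Phi(Q)$. Its echo covers all the times $1,\dots,n$. Without shrinking, it would add to the sample $n$ consecutive values of $aV[\pi_{y,1},Q]$. By stationarity and the superposition of Poisson processes, the sample would then have the law $R_i(a,T_ay)$.

Let $\bar R_1$ and $\bar R_0$ be the averages of $R_1(a,y)$ and $R_0(a,y+(0,1))$ over uniform $a\in[1,a_0]$ and $y\in[1,2]^2$. The choice of $a_0$ and Lemma~\ref{lem:fixed} give a constant $c_0>0$ such that, for every event $E$,
\begin{equation}\label{eq:dom}
P_i(E)\geqslant c_0\big(\bar R_i(E)-1/8\big),\qquad i=0,1 .
\end{equation}

The intensities $\mu_0+\pi_{y+(0,1),a}$ and $\mu_1+\pi_{y,a}$ coincide on $|u|<aM$. Elsewhere they equal $\mu_0$ and $\mu_1$. At most $4n$ values of $j$ affect the sample, so the squared Hellinger distance between the relevant Poisson intensities is at most
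\[
4n\int_{|u|>M}\big(1-(M/|u|)^{\delta/2}\big)^2\mu_0(du)\leqslant Cn\delta^2M^{-\alpha}=C/C_1 .
\]
The Hellinger affinity of two Poisson processes is the exponential of minus one half of this squared distance. For large $C_1$, the total variation distance between $\bar R_0$ and $\bar R_1$ is therefore at most $1/4$.

By \eqref{eq:dom}, $P_0(E)+P_1(E^c)\geqslant c_0/2$ for every $E$. Take for $E$ the event that the estimate exceeds $\alpha+\delta/2$. Under one of the two laws the error is at least $\delta/2$ with probability at least $c_0/4$.\qed

\section{Application to linear processes and sampled signals}\label{sec:appl}

\begin{cor}
Let $0<\alpha<2$ and $\alpha d>1$. Let $X$ be one of the following sequences.

\textup{(a)} $X_t=\mu+\sum_jf(j)Z_{t-j}$, where the $Z_j$ are independent identically distributed $\alpha$-stable variables, centred so that the series converges, and $f\not\equiv0$.

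\textup{(b)} $X_t=\mu+\int f(t-s)\,dL_s$, where $L$ is an $\alpha$-stable motion centred in the same way, and $f$ is continuous and does not vanish identically on any lattice $v+\mathbb Z$.

Suppose that $|f(s)|\leqslant C(1+|s|)^{-d}$. Then the estimate \eqref{eq:est} with $\ell=1$ and $1/\alpha<\gamma\leqslant d-1/(2q)$ satisfies $\hat\alpha-\alpha=O_P(n^{-1/2})$.
\end{cor}
\begin{proof}
In case (b), a jump $y$ of $L$ at time $j-v$, $0\leqslant v<1$, contributes $yf(t-j+v)$ to $X_t$. By compactness there is a bounded measurable choice of integers $j_v$ with $|f(j_v+v)|\geqslant c$. Shift the contribution by $j_v$, divide it by $|yf(j_v+v)|$, and call the result $\theta$. The change of amplitude multiplies $dv$ by $|f(j_v+v)|^\alpha$. This gives \eqref{eq:model} and \eqref{eq:class} with $p=\infty$, and hence with $p=q$. Case (a) is the same with a step kernel. Now apply Proposition~\ref{prop:error}.
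\end{proof}

The kernel need not be causal or invertible, and it is never estimated. The signal may have smooth paths, and no observations are removed to create independence.

The sequences used for the lower bound are also sampled moving averages. To see this, represent $Q$ as the law of $\theta(v)$ with $v$ uniform on $[0,1)$, and put $f(j+v)=\theta_j(v)$. This kernel is bounded and has compact support, but it is only measurable. When $\rho<1/2$, we do not claim the lower bound for the smaller class of discrete linear processes.

\section{Conclusion}

The minimax exponent for estimating $\alpha$ from a stable moving average with an unknown kernel has been found, and one estimate attains it in all admissible classes. Long memory alone does not reduce the rate. A loss occurs only when the pulses can have sufficiently strong irregular echoes, that is, when $d<1/\alpha+1/(2p)$.

The upper bounds hold in probability, and their constants have not been optimized. For $d>1/\alpha+1/(2p)$ the upper and lower bounds agree up to a constant. In the remaining range they differ by a factor $n^{o(1)}$, which we have not determined.

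\end{document}
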